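\documentclass[letterpaper,10pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{assumption}{Assumption}
\newtheorem{remark}{Remark}
\newtheorem{example}{Example}
\newcommand{\one}{\mathbf 1}
\newcommand{\bp}{\mathbf p}
\newcommand{\bl}{\boldsymbol\lambda}

\title{\bf Market Power in Voltage-Constrained Microgrids\\ With Dynamic Loads}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study radial microgrids in which prosumers with dynamic loads trade energy at locational prices. A competitive equilibrium treats every prosumer as a price taker, although each is the only trader at its node. We ask how much a prosumer can gain by misreporting its supply or its load. We assume common voltage limits, comparable line resistances, a single line at the reference node, and that every prosumer can smoothly adjust its injection by the size of the largest trade. Let $\varepsilon\le 1$ be the fraction of the permitted voltage deviation that such a trade uses on one line. We prove that the average gain of the $n$ prosumers, suitably normalized, is $O(\varepsilon^{1/3}+1/n)$ on an unbranched feeder and $O((D\varepsilon)^{1/5}+1/n)$ on a tree of maximum degree $D$. The constants do not depend on the horizon, the load dynamics, or the set of binding constraints. The same bounds hold for the average gap between Vickrey--Clarke--Groves payments and locational payments. Finally, two families of examples show that both exponents and the dependence on $D$ are optimal.
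\end{abstract}

\section{Introduction}
A local energy market in a microgrid has to balance supply and demand while keeping all voltages within limits. Locational prices achieve both goals. This was shown for static loads by Li \cite{li}, and for dynamic loads such as electric vehicles (EVs) by Salehi, Chen, Petersen, Ratnam, and Shi \cite{source}. Later work has added operating envelopes and reactive power trading \cite{doe,reactive}, and grid-level objectives \cite{fak}. In these markets, prosumers take prices as given. The same is true in the game of \cite{source}, where a separate player sets the prices at the same time as the prosumers choose their trades.

The usual justification of price taking is that the market is large. Gains from misreporting vanish under regularity conditions when many agents trade a fixed set of goods \cite{roberts,azevedo}, and rates are available under strongly monotone demand \cite{watt}. For linear-quadratic dynamic agents coupled by energy balance, payments of Vickrey--Clarke--Groves (VCG) type approach competitive payments \cite{ma}. The market in \cite{source} is not large in this sense. Each new prosumer brings a new node, with its own voltage constraints and its own prices.

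Several authors have studied strategic behavior in power networks. Lin and Bitar \cite{lin} bound price markups and efficiency losses under transmission limits. They require that no producer be pivotal at its node, which rules out a node with a single producer. Azizan Ruhi et al.\ \cite{ruhi} show that an aggregator can profit from curtailing its supply, and approximate its best strategy on radial networks. Liu et al.\ \cite{liu} bound the loss caused by signal anticipation in local voltage control. Bose et al.\ \cite{bose} bound the effect of binding line limits on prices. We are not aware of a result showing that the gain from misreporting becomes small when each node has one trader and arbitrarily many voltage constraints may bind.

In this paper, we determine the worst-case order of the average gain. The relevant quantities are the maximum degree $D$ and the fraction $\varepsilon\le1$ of the permitted voltage deviation that one prosumer's trade uses on one line. We assume common voltage limits, comparable resistances, a single line at the reference node, and some smooth flexibility at every prosumer (Assumptions \ref{as:net} and \ref{as:flex}). Our contributions are the following.
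\begin{itemize}
\item We prove that the normalized average gain is $O(\varepsilon^{1/3}+1/n)$ on a feeder and $O((D\varepsilon)^{1/5}+1/n)$ on a general tree, when the range of flexibility covers the largest trade. For a smaller range, the bounds hold outside an exceptional set of controlled size.
\item We obtain the same bounds for the average difference between VCG and locational payments.
\item We construct microgrids that attain these orders for every $D\ge2$. In particular, without a bound on the degree, a fixed fraction of the prosumers can keep a fixed amount of market power as $\varepsilon\to0$ and $n\to\infty$.
\end{itemize}

Section \ref{sec:form} describes the market and the assumptions. Section \ref{sec:main} states the main results and proves the upper bounds. Section \ref{sec:ex} gives the worst-case examples, and Section \ref{sec:con} contains concluding remarks.

\section{Problem Formulation}\label{sec:form}
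We first recall the market of \cite{source} and then define the gain from misreporting. We write $\|\cdot\|$ for the Euclidean norm, $e_i$ for a coordinate vector, $\one$ for the all-ones vector, and $a_+=\max\{a,0\}$. Vector inequalities are entrywise.

\subsection{Microgrids With Dynamic Loads}
The prosumers are indexed by $\mathcal N=\{1,\dots,n\}$, $n\ge2$, and the time intervals, of length $\Delta$, by $\mathcal T=\{0,\dots,T-1\}$. Prosumer $i$ has net supply $a_i(t)$, concave utilities $f_i$ and $\Phi_i$, a convex consumption function $h_i$, and a given initial state. Its utility for a schedule of power injections $\bp_i\in\mathbb R^T$ is
\begin{equation*}
\begin{aligned}
W_i(\bp_i)=\max_{\mathbf u_i}\quad&\sum_{t\in\mathcal T}f_i(\mathbf x_i(t),\mathbf u_i(t))+\Phi_i(\mathbf x_i(T))\\
\text{s.t.}\quad&\mathbf x_i(t+1)=\mathbf A_i\mathbf x_i(t)+\mathbf B_i\mathbf u_i(t),\qquad p_i(t)\Delta\le a_i(t)-h_i(\mathbf u_i(t)),\\
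&\underline{\mathbf x}_i\le\mathbf x_i(t)\le\overline{\mathbf x}_i,\qquad \underline{\mathbf u}_i\le\mathbf u_i(t)\le\overline{\mathbf u}_i,\qquad t\in\mathcal T,
\end{aligned}
\end{equation*}
with $W_i(\bp_i)=-\infty$ if this problem is infeasible.

The network is a tree on $\mathcal N\cup\{0\}$ with line resistances $r_{ij}$, and the reference node $0$ injects no power. Let $R_{ik}$ be twice the resistance shared by the paths from $0$ to $i$ and from $0$ to $k$. In the LinDistFlow model, the injections $\bp(t)\in\mathbb R^n$ at time $t$ must lie in
\[
\mathcal F=\{p\in\mathbb R^n:\ \one^\top p=0,\ \ \underline v_k\le(Rp)_k\le\overline v_k\ \text{ for } k\in\mathcal N\}.
\]

\begin{definition}[as in \cite{source}]\label{def:ce}
Prices $\lambda_i^*(t)$ and injections $p_i^*(t)$ form a \emph{competitive equilibrium} if
\begin{itemize}
\item[(i)] for each $i$, the schedule $\bp_i^*$ maximizes $W_i(\bp_i)+\Delta\bl_i^{*\top}\bp_i$, and the maximum is finite;
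\item[(ii)] $\bp^*(t)\in\mathcal F$ for each $t$;
\item[(iii)] $\bl^*(t)=\alpha(t)\one+R\,\xi(t)$ for some $\alpha(t)\in\mathbb R$ and $\xi(t)\in\mathbb R^n$, where $\xi_k(t)>0$ only if the lower limit binds at node $k$ and time $t$, and $\xi_k(t)<0$ only if the upper limit binds.
\end{itemize}
\end{definition}

Conditions (ii) and (iii) give
\begin{equation}\label{eq:normal}
\bl^*(t)^\top\big(p-\bp^*(t)\big)=\xi(t)^\top R\big(p-\bp^*(t)\big)\ge0,\qquad p\in\mathcal F.
\end{equation}
Together with (i), this shows that an equilibrium maximizes the social welfare $\sum_iW_i(\bp_i)$.

\subsection{Gains From Misreporting}
Fix a competitive equilibrium. Suppose that prosumer $i$ reports a different supply, different dynamics, or different utilities, while the others remain truthful. The aggregator then computes a competitive equilibrium of the reported market, with prices $\lambda'_j(t)$ and injections $p'_j(t)$.

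\begin{definition}
The \emph{gain} of prosumer $i$ is
\[
g_i=\sup\big\{W_i(\bp_i')+\Delta\bl_i'^\top\bp_i'\big\}-\big(W_i(\bp_i^*)+\Delta\bl_i^{*\top}\bp_i^*\big)\ \ge 0,
\]
where the supremum is over all reports of $i$ and all equilibria of the reported market.
\end{definition}

Let $\bar p>0$ and $\bar\lambda$ be bounds on all $|p_i^*(t)|$ and all $|\lambda_i^*(t)|$, respectively. No bound is imposed on the trades or prices that follow a misreport.

\begin{assumption}\label{as:net}
(i) Node $0$ is joined only to node $1$. (ii) All nodes have the same limits $\underline v<0<\overline v$. (iii) The lines between prosumers have resistances in $[r/\kappa,r]$, where $r>0$ and $\kappa\ge1$. (iv) There holds
\[
\varepsilon:=\frac{2r\bar p}{\min\{\overline v,-\underline v\}}\le1 .
\]
\end{assumption}

\begin{assumption}\label{as:flex}
There are $\beta\ge0$ and $\rho>0$ such that, for all $i\in\mathcal N$ and all $\mathbf w\in\mathbb R^T$ with $\|\mathbf w\|_\infty\le\rho\bar p$,
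\[
W_i(\bp_i^*+\mathbf w)\ge W_i(\bp_i^*)-\Delta\bl_i^{*\top}\mathbf w-\tfrac12\beta\Delta\|\mathbf w\|^2 .
\]
\end{assumption}

Let $D$ be the maximum degree of the tree on $\mathcal N$. We call the network a \emph{feeder} if $D\le2$. Define
\[
\Gamma=T\Delta(\bar\lambda\bar p+\beta\bar p^2),\qquad
\theta=\begin{cases}\varepsilon^{1/3},&D\le2,\\ (D\varepsilon)^{1/5},&D\ge3.\end{cases}
\]
The quantity $\Gamma$ is the monetary scale of one prosumer's trades over the horizon, and we measure gains relative to it.

\subsection{Motivating Example (EV Charging)}
Consider households that each own an EV and one adjustable appliance. The appliance draws power $u(t)$ and yields utility $\Delta\,\omega(u(t))$, where $\omega$ is concave and $\omega'$ is $\beta$-Lipschitz. Suppose that at the equilibrium it operates at least $\rho\bar p$ away from its limits. Then a household can lower $u(t)$ by $w(t)$ and raise its injection by $w(t)$ whenever $|w(t)|\le\rho\bar p$. Optimality gives $\omega'(u^*(t))=\lambda_i^*(t)$, and Taylor's inequality gives Assumption \ref{as:flex}. Nothing is required of the EV, whose charging and state constraints may bind at any time.

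\section{Main Results}\label{sec:main}
In this section, $C$ denotes a constant that depends only on $\kappa$ and may change from line to line.

\subsection{Misreporting \& VCG Payments}
Let $V_i$ be the supremum of $\sum_{j\ne i}W_j(\bp_j)$ over all schedules with $\bp_i=0$ and $\bp(t)\in\mathcal F$ for every $t$. The VCG mechanism pays prosumer $i$ the amount $\sum_{j\ne i}W_j(\bp_j^*)-V_i$. Its excess over the locational payment is
\[
b_i=\sum_{j\ne i}W_j(\bp_j^*)-V_i-\Delta\bl_i^{*\top}\bp_i^* .
\]
The next lemma is the classical principle that an agent cannot obtain more than its marginal contribution in a competitive market; see \cite{makowski}, and \cite{xu} for VCG and locational payments in power networks.

\begin{lemma}\label{lem:vcg}
For every $i\in\mathcal N$, we have $g_i\le b_i$.
\end{lemma}
\begin{proof}
Consider an equilibrium of a market in which $i$ misreports, and any schedules with $\bp_i=0$ and $\bp(t)\in\mathcal F$. Condition (i) for $j\ne i$, followed by \eqref{eq:normal} for the reported market, yields
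\[
\sum_{j\ne i}\big[W_j(\bp_j')-W_j(\bp_j)\big]\ge\Delta\sum_{j\ne i}\bl_j'^\top(\bp_j-\bp_j')\ge\Delta\bl_i'^\top\bp_i' .
\]
Hence $W_i(\bp_i')+\Delta\bl_i'^\top\bp_i'\le\sum_jW_j(\bp_j')-V_i\le\sum_jW_j(\bp_j^*)-V_i$. Subtracting the truthful payoff gives the claim.
\end{proof}

\subsection{Average Market Power}
\begin{theorem}\label{thm:upper}
Let Assumptions \ref{as:net} and \ref{as:flex} hold.
\begin{itemize}
\item[(i)] If $\rho\ge1$, then
\[
\frac1n\sum_{i=1}^ng_i\le\frac1n\sum_{i=1}^nb_i\le C\,\Gamma\Big(\theta+\frac1n\Big).
\]
\item[(ii)] For any $\rho>0$, the same inequalities hold after at most a fraction $CT\rho^{-2}(\theta+1/n)$ of the prosumers are omitted from the sums.
\end{itemize}
\end{theorem}

The proof rests on a statement about the network at a single time. Measure power in units of $\bar p$ and squared voltage in units of $2r\bar p$. In these units, we call $[\underline v,\overline v]$ the \emph{band}. It contains $[-\delta,\delta]$, where $\delta=1/\varepsilon$. Let $L$ be the Laplacian of the tree on $\mathcal N$ with conductances $c_{jk}=r/r_{jk}\in[1,\kappa]$, so that $(Lv)_j=\sum_{k\sim j}c_{jk}(v_j-v_k)$. Call $v\in\mathbb R^n$ \emph{admissible} if $v_1=0$ and all its entries lie in the band. Balanced injections send no power through the line $(0,1)$, and the line $(j,k)$ carries $c_{jk}(v_j-v_k)$. Thus $p\in\mathcal F$ if and only if $p=Lv$ for an admissible $v$, and then $v$ is $Rp$ in the new units.

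\begin{proposition}\label{prop:re}
Let Assumption \ref{as:net} hold, let $v$ be admissible, and let $p=Lv$ satisfy $\|p\|_\infty\le1$. There exist admissible $v^1,\dots,v^n$ with $(Lv^i)_i=0$ such that the vectors $w^i=Lv^i-p+p_ie_i$ satisfy $\|w^i\|_\infty\le1$ and
\begin{align}
\sum_{i=1}^n\|w^i\|^2&\le C(n\theta+1),\label{eq:w}\\
\sum_{i=1}^n|v^i_k-v_k|&\le C\theta\max\{\delta,|v_k|\},\qquad k\in\mathcal N.\label{eq:v}
\end{align}
\end{proposition}

Here $v^i$ is an operating point at which prosumer $i$ does not trade, and $w^i$ lists the adjustments of the others. We prove Proposition \ref{prop:re} in the next two subsections.

\begin{proof}[Proof of Theorem \ref{thm:upper}]
Apply Proposition \ref{prop:re} at each time $t$. In the original units, we obtain
\[
\bp^i(t)=\bp^*(t)-p_i^*(t)e_i+\bar p\,w^i(t)\in\mathcal F,
\]
whose $i$th entry is zero. If $\|w^i(t)\|_\infty\le\rho$ for all $t$, then Assumption \ref{as:flex} gives
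\begin{equation}\label{eq:b}
b_i\le\Delta\sum_{t\in\mathcal T}\Big[\bl^*(t)^\top\big(\bp^i(t)-\bp^*(t)\big)+\tfrac12\beta\bar p^2\|w^i(t)\|^2\Big].
\end{equation}
This covers every $i$ when $\rho\ge1$. For general $\rho$, by \eqref{eq:w}, it covers all but $CT\rho^{-2}(n\theta+1)$ prosumers.

Fix $t$ and drop it from the notation. If $\xi_k\ne0$, then a limit binds at $k$, so $|v_k|\ge\delta$ and $\xi_k(R\bp^*)_k<0$. By \eqref{eq:normal} and \eqref{eq:v},
\[
\sum_i\big|\bl^{*\top}(\bp^i-\bp^*)\big|\le C\theta\sum_k|\xi_k|\,|(R\bp^*)_k|=-C\theta\,\bl^{*\top}\bp^*\le C\theta n\bar\lambda\bar p .
\]
Summing \eqref{eq:b} over the prosumers that it covers, and using \eqref{eq:w} and Lemma \ref{lem:vcg}, proves both parts.
\end{proof}

\begin{remark}
Taking $p=0$ in \eqref{eq:normal} shows that the locational payments have a nonpositive sum. Hence, in case (i), the VCG mechanism, which is exactly truthful, runs a deficit of at most $C\Gamma(\theta+1/n)$ per prosumer.
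\end{remark}

\begin{remark}
Informally, the exponents arise as follows. Spreading one prosumer's trade over $\ell$ others costs about $1/\ell$. To remain feasible, the construction moves voltages away from the nearby limit by about $\ell$. This affects about $\ell$ nodes on a feeder, and up to $D\ell^3$ nodes on a tree. The average price of voltage per node is of order at most $\varepsilon$. Minimizing $1/\ell+\varepsilon\ell^2$ and $1/\ell+D\varepsilon\ell^4$ gives the two values of $\theta$.
\end{remark}

\subsection{Green Functions of the Network}
We use some standard facts from discrete potential theory. Let $\Omega\subseteq\mathcal N$ and $\mu>0$. The \emph{minimum principle} states that if $x\ge0$ outside $\Omega$ and $(L+\mu I)x\ge0$ on $\Omega$, then $x\ge0$. It follows by inspecting a negative minimum of $x$.

Let $G=G^\Omega_\mu$ be the inverse of the principal submatrix of $L+\mu I$ on $\Omega$, padded with zeros. It is symmetric, and the eigenvalues of $\mu G$ lie in $[0,1]$. By the minimum principle, its entries are nonnegative and increase with $\Omega$. The vector
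\[
q=q_\mu=\one-\mu G\one
\]
equals $1$ outside $\Omega$ and satisfies $(L+\mu I)q=0$ on $\Omega$. Therefore $0\le q\le\one$, and $q_\mu$ is nonincreasing in $\mu$. For $x\ge0$ supported on $\Omega$,
\begin{equation}\label{eq:flux}
(L+\mu I)Gx=x-\sigma,\qquad \|\sigma\|_1=\|x\|_1-\mu\|Gx\|_1=q^\top x,
\end{equation}
where $\sigma$ vanishes on $\Omega$ and $\sigma_j=\sum_{k\sim j}c_{jk}(Gx)_k\ge0$ for $j\notin\Omega$. Finally, for $k\in\Omega$, the minimum principle applied to $G_{kk}Ge_j-G_{kj}Ge_k$ on $\Omega\setminus\{k\}$ gives
\begin{equation}\label{eq:prod}
G_{ij}G_{kk}\ge G_{ik}G_{kj}.
\end{equation}

The following lemma is the only place where feeders and general trees are treated differently.

\begin{lemma}\label{lem:K}
Let $0<\mu\le1$ and $K_i=\|Ge_i\|^2$, and consider the nodes $i$ with $q_i\le1/3$.
\begin{itemize}
\item[(i)] On a feeder, all of them satisfy $K_i\ge\mu^{-3/2}/(54\kappa)$.
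\item[(ii)] On any tree, and for $1\le s\le\mu^{-2}$, all but at most $4Dn\mu^2s^2$ of them satisfy $K_i\ge s/(36\kappa)^2$.
\end{itemize}
\end{lemma}
\begin{proof}
(i) Place the nodes in order at points $\zeta_j\in\mathbb R$, with neighbors $j,k$ at distance $1/c_{jk}\in[1/\kappa,1]$. Put $F_j=(\zeta_j-\zeta_i)^2$. Then $-(LF)_j$ is at most the total length of the lines at $j$, and hence at most $2$. For $z=Ge_i$, pairing \eqref{eq:flux} with $F$ gives $\mu F^\top z\le2\|z\|_1\le2/\mu$. The vector $\mu z$ has mass $1-q_i\ge2/3$, of which at most $1/3$ lies on $\{F_j>6/\mu\}$. The remaining nodes number at most $6\kappa\mu^{-1/2}$. The Cauchy--Schwarz inequality gives the claim.

(ii) Put $H=1/(\mu^2s)\ge1$. We use a standard decomposition of trees; see, e.g., \cite{fomin}. Root the tree. While more than $H$ nodes remain, mark a deepest node whose remaining subtree has more than $H$ nodes, and delete that subtree. Let $Z$ consist of the marked nodes and their pairwise lowest common ancestors. Then $|Z|\le2n/H$. Every component $Q$ of the original tree with $Z$ removed has at most $H$ nodes. It is joined to $Z$ by at most two lines, since two downward lines would place a lowest common ancestor in $Q$.

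Let $i\in Q$ with $q_i\le1/3$, so that $i\in\Omega$. Let $\tilde G=G_\mu^{Q\cap\Omega}$, which is entrywise at most $G$. In \eqref{eq:flux} for $\tilde G$ and $x=e_i$, the mass of $\sigma$ on $Q\setminus\Omega$ is at most the corresponding mass for $G$, and hence at most $q_i$. Therefore
\begin{equation}\label{eq:split}
\mu\|\tilde Ge_i\|_1+\sum_{(k,l)}c_{kl}\tilde G_{ki}\ge\tfrac23,
\end{equation}
where the sum is over the at most two lines with $k\in Q$ and $l\in Z$. If the first term is at least $1/3$, then $K_i\ge1/(9\mu^2H)=s/9$ by the Cauchy--Schwarz inequality.

Otherwise, \eqref{eq:split} places $i$ in $J_{kl}=\{j\in Q:c_{kl}\tilde G_{kj}\ge1/6\}$ for one of these lines. Then $k\in\Omega$, and \eqref{eq:flux} with $x=e_k$ gives $c_{kl}\tilde G_{kk}\le1$. By \eqref{eq:prod}, we have $\tilde G_{ij}\ge1/(36\kappa)$ for all $j\in J_{kl}$. Thus $K_i\ge|J_{kl}|/(36\kappa)^2$. The only possible exceptions are the nodes of $Z$ and of the sets $J_{kl}$ with fewer than $s$ elements. Their number is at most $|Z|(1+Ds)\le4Dns/H=4Dn\mu^2s^2$.
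\end{proof}

\subsection{Replacing One Prosumer}
Let $v$ and $p$ be as in Proposition \ref{prop:re}. A \emph{correction} for $i$ is a vector $\varphi$ such that all entries of $v+\varphi$ lie in the band and $(L\varphi)_i=-p_i$. Its \emph{residual} is $L\varphi+p_ie_i$. A correction may change the voltage at node $1$, which we restore at the end.

\begin{lemma}\label{lem:scale}
There exist $\theta_0\in(0,1)$ and a power of two $\ell_0$, depending only on $\kappa$, with the following property. Let $\theta\le\theta_0$, and let $\ell$ be an integer with $\ell_0\le\ell\le\min\{n,1/\theta\}$. Then all but $Cn(\ell\theta)^2$ nodes $i$ have corrections $\varphi^i$ such that
\[
\|L\varphi^i+p_ie_i\|^2\le\min\{1,C/\ell\},\qquad \sum_i|\varphi_k^i|\le C\theta\delta(\ell\theta)^2\quad\text{for all }k\in\mathcal N,
\]
where the sum is over the nonexceptional nodes.
\end{lemma}
\begin{proof}
It suffices to treat $S=\{i:v_i\le0\}$, since the other nodes are handled by changing the signs of $v$, $p$, and the band. Take $\ell_0\ge9$ and set
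\[
\Omega=\{j:v_j<\delta/2\},\qquad m=\ell^{-2},\qquad \mu=\ell^{-2}(\theta^3\delta)^{-1/2},\qquad G=G_\mu^\Omega,\qquad q=q_\mu .
\]
We have $\theta^3\delta=1$ on a feeder and $\theta^3\delta=D/\theta^2$ otherwise. In both cases $\mu\le m$.

\emph{Step 1: most nodes of $S$ are barely affected by the complement of $\Omega$.} For any constant $a$, the definition of $L$ gives $L(v-a\one)_+\le p_+$, a discrete form of Kato's inequality. The entries of $L(v-a\one)_+$ sum to zero. So its positive and negative parts each have mass at most $\|p_+\|_1\le n/2$. Define
\[
\chi=\one-\tfrac2\delta\big[v_+-(v-\tfrac\delta2\one)_+\big].
\]
Then $\chi\ge0$, $\chi=1$ on $S$, $\chi=0$ outside $\Omega$, and $\|(-L\chi)_+\|_1\le2n/\delta$.

Let $q'=\mu Gq$, so that $0\le q'\le\one-q$. On $\Omega$, we have $\mu q=-Lq$ and $\mu q'=-L(q+q')$. Pairing these identities with $\chi$ shows that $\mu\chi^\top q$ and $\mu\chi^\top q'$ are both at most $2n/\delta$. By Markov's inequality,
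\begin{equation}\label{eq:q}
q_i+q_i'\le\mu\ell^{3/2}\le\ell^{-1/2}\le\tfrac13
\end{equation}
holds for all $i\in S$ except at most $4n/(\delta\mu^2\ell^{3/2})=4n\theta^3\ell^{5/2}\le4n(\ell\theta)^2$ nodes.

Apply Lemma \ref{lem:K}(i) on a feeder, and Lemma \ref{lem:K}(ii) with $s=\ell^3$ otherwise. In the latter case $\mu^{-2}=D\ell^4/\theta^2\ge s$, and there are at most $4n(\ell\theta)^2$ further exceptions. Every remaining $i\in S$ satisfies \eqref{eq:q} and
\begin{equation}\label{eq:K}
K_i\ge\ell^3/C .
\end{equation}
Fix such a node $i$.

\emph{Step 2: a nonnegative voltage change that raises the injection at $i$.} Let $y=G_m^\Omega e_i\ge0$. Then $\|y\|_1\le\ell^2$ and $y_i=y^\top Ly+m\|y\|^2$. Choose a connected set of $\ell$ nodes containing $i$. It contains a node $j$ with $y_j\le\ell$. The Cauchy--Schwarz inequality along the path from $i$ to $j$ gives $y_i\le\ell+\sqrt{\ell y_i}$, and hence $y_i\le3\ell$. By \eqref{eq:flux}, $q_m\le q$, and \eqref{eq:q},
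\begin{equation}\label{eq:y}
\|Ly-e_i\|\le m\|y\|+q_i\le\sqrt{my_i}+q_i\le3\ell^{-1/2}.
\end{equation}

\emph{Step 3: a nonnegative voltage change that lowers the injection at $i$.} We cannot use $-y$, because it may violate the lower limit. Instead, we cover $y$ by a vector with a small Laplacian. Let $z=Ge_i$ and $\psi=(y_i/K_i)Gz$. Since $(Gz)_i=K_i$, the vector $\psi-y$ vanishes at $i$ and outside $\Omega$. On $\Omega\setminus\{i\}$,
\[
(L+mI)(\psi-y)=(y_i/K_i)z+(m-\mu)\psi\ge0 .
\]
The minimum principle and \eqref{eq:K} therefore give
\begin{equation}\label{eq:dom}
0\le y\le\psi\le C\ell^{-2}G^2e_i .
\end{equation}
Apply \eqref{eq:flux} with $x=z$. Since $\|z-\mu Gz\|\le\|z\|=\sqrt{K_i}$ and $q^\top z=q_i'/\mu\le\ell^{3/2}$,
\begin{equation}\label{eq:psi}
\|L\psi\|\le\frac{3\ell}{K_i}\Big(\sqrt{K_i}+\ell^{3/2}\Big)\le C\ell^{-1/2}.
\end{equation}

\emph{Step 4: the correction.} Let $\phi=y$ if $p_i\le0$, and $\phi=\psi-y$ if $p_i>0$. By \eqref{eq:y} and \eqref{eq:psi}, we have $L\phi=e_i+d$ in the first case and $L\phi=-e_i+d$ in the second, with $\|d\|\le C\ell^{-1/2}$. Choose $\ell_0$ so large that $\|d\|\le1/2$. Then $\varphi^i=-p_i\phi/(L\phi)_i$ is $\phi$ multiplied by a number in $[0,2]$. It satisfies $(L\varphi^i)_i=-p_i$, and its residual has norm at most $2\|d\|$. By \eqref{eq:dom},
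\[
\sum_i|\varphi_k^i|\le C\ell^{-2}(G^2\one)_k\le C\ell^{-2}\mu^{-2}=C\theta\delta(\ell\theta)^2 .
\]
For small enough $\theta_0$, this also gives $0\le\varphi_k^i\le\delta/2$. As $\varphi^i$ vanishes wherever $v_k\ge\delta/2$, all entries of $v+\varphi^i$ lie in the band.
\end{proof}

\begin{proof}[Proof of Proposition \ref{prop:re}]
Every node has the \emph{local} correction $-p_ie_i/L_{ii}$, which replaces $v_i$ by a weighted average of its neighbors' voltages. Its residual has norm at most $1$. Local corrections contribute at most $1\le\theta\delta$ to any sum $\sum_i|\varphi_k^i|$.

We claim that there are corrections $\varphi^1,\dots,\varphi^n$, with residuals of norm at most $1$, such that
\begin{equation}\label{eq:all}
\sum_i\|L\varphi^i+p_ie_i\|^2\le C(n\theta+1),\qquad \max_k\sum_i|\varphi_k^i|\le C\theta\delta .
\end{equation}
If $\theta>\theta_0$ or $\min\{n,1/\theta\}<\ell_0$, then $n\le C(n\theta+1)$ and the local corrections suffice.

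Otherwise, apply Lemma \ref{lem:scale} for $\ell=\ell_0,2\ell_0,4\ell_0,\dots,\ell_*$, where $\ell_*$ is the largest power of two not exceeding $\min\{n,1/\theta\}$. Give each node its correction from the largest scale at which it is not exceptional, or the local correction if there is no such scale. A node assigned to a scale $\ell<\ell_*$ is exceptional at $2\ell$. A node with the local correction is exceptional at $\ell_0$. The first sum in \eqref{eq:all} is thus at most
\[
\frac{Cn}{\ell_*}+\sum_{\ell<\ell_*}\frac{Cn(2\ell\theta)^2}{\ell}+Cn(\ell_0\theta)^2\le C(n\theta+1).
\]
The second bound in \eqref{eq:all} follows from $\sum_\ell(\ell\theta)^2\le4/3$.

It remains to restore the voltage at node $1$. Put
\[
\tau_i=\frac{|\varphi_1^i|}{\delta+|\varphi_1^i|},\qquad v^i=(1-\tau_i)\big(v+\varphi^i-\varphi_1^i\one\big).
\]
Then $v_1^i=0$, and $v^i$ is a convex combination of $v+\varphi^i$ and one of $\pm\delta\one$. So $v^i$ is admissible. Moreover, $(Lv^i)_i=0$ and
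\[
w^i=(1-\tau_i)(L\varphi^i+p_ie_i)-\tau_i(p-p_ie_i).
\]
By convexity, $\|w^i\|_\infty\le1$ and $\|w^i\|^2\le\|L\varphi^i+p_ie_i\|^2+n\tau_i$. Also, $|v_k^i-v_k|\le|\varphi_k^i|+|\varphi_1^i|+\tau_i|v_k|$. Since \eqref{eq:all} gives $\sum_i\tau_i\le C\theta$, summing over $i$ proves \eqref{eq:w} and \eqref{eq:v}.
\end{proof}

\subsection{Sharpness of the Bounds}
\begin{theorem}\label{thm:lower}
There is an absolute constant $c>0$ with the following property. For all integers $D\ge2$ and $k\ge1$, there exist a microgrid of maximum degree $D$ and a competitive equilibrium, satisfying Assumptions \ref{as:net} and \ref{as:flex} with $\kappa=\rho=1$, such that $4^{-k}\le\theta\le2^{1-k}$ and
\[
\frac1n\sum_{i=1}^ng_i\ge c\,\Gamma\Big(\theta+\frac1n\Big).
\]
These gains are obtained whichever equilibrium of the reported market is selected.
\end{theorem}

The proof consists of the next lemma and the two examples of Section \ref{sec:ex}. Throughout, $T=\Delta=\bar p=1$, all resistances equal $1/2$, and the limits are $\pm\delta$. Thus $\varepsilon=1/\delta$ and all conductances equal $1$. Let $\tilde R_{jl}=R_{jl}-1$, which counts the lines shared by the paths from node $1$ to $j$ and to $l$.

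Fix an admissible $v$ such that $p=Lv$ satisfies $\|p\|_\infty\le1$. Call a vector \emph{supporting} if it equals $\alpha\one+\tilde R\xi$ for some $\alpha\in\mathbb R$ and some $\xi\ge0$ supported on $\{j:v_j=-\delta\}$. Such a vector satisfies condition (iii) of Definition \ref{def:ce}, and hence \eqref{eq:normal}. Given a supporting $\lambda\ge\one$, assign to prosumer $j$ a load with trivial state, no terminal utility, and
\[
a_j=p_j,\qquad h_j(u)=u,\qquad f_j(u)=\lambda_ju-\tfrac12(-u)_+^2,\qquad u\in[-1,1].
\]
Since $f_j$ is increasing,
\begin{equation}\label{eq:W}
W_j(p_j+w)\le-\lambda_jw-\tfrac12w_+^2,\qquad\text{with equality for }|w|\le1 .
\end{equation}
So $(\lambda,p)$ is a competitive equilibrium, and Assumption \ref{as:flex} holds with $\beta=\rho=1$.

\begin{lemma}\label{lem:test}
In this market, let $p_i=1$. Suppose that $y\ge0$, that $\lambda+y$ is supporting, and that $y_i\ge\|y\|^2$. If prosumer $i$ reports the supply $1/2$ and no controllable load, then the reported market has an equilibrium. In every such equilibrium, $i$ gains at least $(y_i-\|y\|^2)/2$.
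\end{lemma}
\begin{proof}
The reported welfare problem is concave, and its feasible set is a compact polyhedron that allows zero injections. It therefore has a solution and Lagrange multipliers, which form an equilibrium.

Let $(\lambda',p')$ be any equilibrium of the reported market. Put $w=p'-p$ and $\gamma=-w_i\ge1/2$. By \eqref{eq:normal}, we have $\lambda'^\top w\le0\le(\lambda+y)^\top w$. We use the optimality of $p_j'$, then \eqref{eq:W}, and then $\frac12(w_j)_+^2\ge y_jw_j-\frac12y_j^2$, which holds because $y_j\ge0$. This gives
\[
\begin{aligned}
\lambda_i'\gamma&\ge\sum_{j\ne i}\lambda_j'w_j\ge\sum_{j\ne i}\big[W_j(p_j)-W_j(p_j')\big]\\
&\ge\sum_{j\ne i}(\lambda_j+y_j)w_j-\tfrac12\|y\|^2\ge(\lambda_i+y_i)\gamma-\tfrac12\|y\|^2 .
\end{aligned}
\]
Hence $\lambda_i'\ge\lambda_i+y_i-\|y\|^2>0$, and so $p_i'=1/2$. The true payoff of $i$ is $(\lambda_i+\lambda_i')/2$, while its truthful payoff is $\lambda_i$.
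\end{proof}

\section{Worst-Case Examples}\label{sec:ex}
Both examples use the following piece of network. A \emph{leg} is a path of even length attached to a node of voltage $-\delta$, which we call position $0$. The voltage is $-\delta+1/2$ at odd positions and $-\delta$ at even positions. Prosumers at odd positions then inject $1$, and we call them \emph{sellers}. The leg contributes an injection of $-1/2$ at its two ends and $-1$ at its other even positions.

\subsection{A Feeder}
\begin{example}
Let $\ell=4^k$, $N=8^k$, and $\delta=N^2=\ell^3$, so that $\theta=1/\ell$. Along a path, nodes $1,\dots,N$ inject $1$ and nodes $N+1,\dots,2N$ withdraw $1$. The voltage decreases from $0$ to $-\sum_{j=1}^{2N-1}\min\{j,2N-j\}=-\delta$. Append one node of voltage $-\delta$, and attach to it a leg of length $N$. Then $n=3N+1$.

Let $\xi$ equal $\ell^{-2}$ at the positions $0,\ell,2\ell,\dots,N$ of the leg and zero elsewhere, and let $\lambda=\one+\tilde R\xi$. We have $\lambda_j\le1+3N\cdot2N/\ell^3=7$, so we may take $\Gamma=8$.

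Consider a seller $i$ whose position lies between $\ell/2$ and $N-\ell/2$. It is within distance $\ell/2$ of some position $a\in\{\ell,2\ell,\dots,N-\ell\}$. Move the amount $s=1/(4\ell^2)$ of $\xi$ from each of the positions $a\pm\ell$ to $a$. This changes $\lambda$ to a supporting vector $\lambda+y$, where $y$ equals $s(\ell-|x-a|)_+$ at position $x$ and vanishes off the leg. Thus
\[
y_i\ge s\ell/2,\qquad\|y\|^2\le s^2\ell^3=s\ell/4 .
\]
By Lemma \ref{lem:test}, $g_i\ge1/(32\ell)$. There are $(N-\ell)/2\ge n/16$ such sellers, so the average gain is at least $\theta/512$. Since $1/n\le\theta$, this proves Theorem \ref{thm:lower} for $D=2$.
\end{example}

\subsection{A Branched Microgrid}
\begin{example}\label{ex:tree}
Let $D\ge3$, $M=D-1$, and $\ell=2^k$. A \emph{fan of order $j$} is a root with $M$ children, each of which is the root of a complete binary tree with $2^j$ leaves. It has $M2^j$ leaves and at most $2M2^j$ nodes.

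Take two fans of order $3k$, the first rooted at node $1$, and join their roots by a path of $\ell^2$ lines. The leaves of the first fan inject $1$, the leaves of the second withdraw $1$, and the other nodes do not trade. The voltage ranges from $2\ell^3-1$ at the leaves of the first fan to $-\delta$ at the leaves of the second, where we set
\[
\delta=M\ell^5+2\ell^3-1 .
\]
Since $D\ell^5/2\le\delta\le D\ell^5$, we have $1/\ell\le\theta\le2/\ell$.

Join one leaf of the second fan to the root $o$ of a third fan, of order $2k$, whose nodes all have voltage $-\delta$. Attach a leg of length $\ell$ to each of its $M\ell^2$ leaves. The maximum degree is $D$, and $\ell\le n\le7M\ell^3$. Let $\xi=\ell^{-2}e_o$ and $\lambda=\one+\tilde R\xi$. Node $o$ is $\ell^2+3k+2\le3\ell^2$ lines away from node $1$. Hence $\lambda_j\le4$, and we may take $\Gamma=5$.

Consider a seller $i$ at a position of at least $\ell/2$. Move the amount $s=1/(132\ell^2)$ of $\xi$ from $o$ to the tip of the leg containing $i$. This changes $\lambda$ to a supporting vector $\lambda+y$. Here $y_j/s$ is the number of lines between $o$ and that tip which also lie on the path from node $1$ to $j$.

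For $1\le a\le2k+1$, the nodes with $y_j=sa$ lie in a subtree that contains $2^{1-a}\ell^2$ legs, and therefore at most $2^{2-a}\ell^3$ nodes. On the leg containing $i$, we have $y_j\le s(2k+1+\ell)\le3s\ell$. Thus
\[
y_i\ge s\ell/2,\qquad\|y\|^2\le s^2\ell^3\Big(\sum_{a\ge1}a^22^{2-a}+9\Big)=33s^2\ell^3=s\ell/4 .
\]
By Lemma \ref{lem:test}, $g_i\ge1/(1056\ell)$. There are at least $M\ell^3/4\ge n/28$ such sellers, so the average gain is at least $\theta/60000$. Since $1/n\le\theta$, this completes the proof of Theorem \ref{thm:lower}.
\end{example}

\begin{remark}
Take $k=1$ in Example \ref{ex:tree} and let $D\to\infty$. Then $n\to\infty$ and $\varepsilon\to0$, while the prices and the depth of the tree stay bounded. A single prosumer's trade moves any voltage by a vanishing fraction of the band. Nevertheless, at least $n/28$ prosumers can each gain a fixed amount. So a large number of electrically small prosumers is not enough to justify price taking.
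\end{remark}

\section{Conclusions}\label{sec:con}
We have measured the incentive to manipulate locational prices in a radial microgrid with one prosumer per node. Under Assumptions \ref{as:net} and \ref{as:flex} with $\rho\ge1$, the normalized average gain is $O(\varepsilon^{1/3}+1/n)$ on a feeder and $O((D\varepsilon)^{1/5}+1/n)$ on a tree of maximum degree $D$, for any horizon and any pattern of binding voltage constraints. Both orders are attained, so branching changes the worst-case rate at which the market becomes competitive. The bounds concern averages over prosumers and unilateral misreports, and we have not optimized the constants. Bounds for each individual prosumer, simultaneous misreports, and power flow models with losses are left for future work.

\end{document}
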